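\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{claim}{Claim}

\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELH}{\ensuremath{\mathcal{ELH}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Fr}{\mathfrak{F}}
\newcommand{\Aloop}{\A_{\mathsf{loop}}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\AQ}{\mathrm{AQ}}
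\newcommand{\IQ}{\mathrm{IQ}}
\newcommand{\CQr}{\mathrm{CQ}_r}
\newcommand{\PNP}{\ensuremath{\mathrm{P}=\mathrm{NP}}}
\newcommand{\nodes}[1]{\lVert #1\rVert}

\title{Query Inseparable \ELH{} Terminologies Are Not\\
Polynomially Learnable from Queries Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ozaki, Persia and Mazzullo showed that \ELH{} terminologies can be learned in
polynomial time up to inseparability by instance queries over a fixed ABox.
Their learner poses membership queries about ABoxes of its own making, and they
asked what happens when all examples must use the fixed ABox. We prove an
unconditional exponential lower bound for exact learning in this setting. As in
their model, learners are deterministic and hypotheses are terminologies over
the signature of the target. There is an ABox with six assertions over which
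every learner needs queries of total size $2^{\Omega(n)}$ for some \EL{} target
of size $O(n^3)$, while the counterexamples have size $O(n^2)$. The bound holds
for instance queries and for rooted conjunctive queries, even if membership
queries may use any fixed finite set of ABoxes. We then determine what changes
for instance queries when all ABoxes with a single assertion are admitted as
well. Polynomially many queries of polynomial size suffice again, but time
polynomial in the sizes of the target, the ABox and the counterexamples can be
achieved if and only if \PNP.
\end{abstract}

\section{Introduction}

An ontology is often built for the sole purpose of querying one data set. The
engineer who builds it need not recover everything that the domain expert
knows. It is enough that the ontology gives the same answers as the expert on
that data. \citet{OPM20} formalised this task in the exact learning model of
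\citet{Ang88}. The expert holds a target terminology $\T$, the data is a fixed
ABox $\A_\ast$, and the learner looks for a terminology $\Hc$ such that
$(\Hc,\A_\ast)$ and $(\T,\A_\ast)$ entail the same queries. They proved that
\ELH{} terminologies can be learned in this sense in polynomial time, for
atomic queries (AQs), instance queries (IQs) and rooted conjunctive queries.
Learning them up to logical equivalence with IQs is not possible with
polynomial resources \citep{KOW16}.

In that model the ABox is fixed only for the teacher. Counterexamples must
refer to $\A_\ast$, but the learner may ask what $\T$ entails over any ABox. The
algorithms rely on this freedom: they duplicate individuals, delete assertions,
and test concept names on isolated individuals. An expert who can judge
statements about the real data may be unable to judge such invented cases.
\citeauthor{OPM20} close their paper by proposing a variant in which every
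example uses the same ABox, so that an example is just a query. We study exact
learning in this variant, which we call \emph{learning from queries alone}.

Our main result is that their positive results for IQs and rooted conjunctive
queries do not extend to it, even for learners with unlimited computing power
(Theorem~\ref{thm:main}). One ABox with six assertions witnesses the failure,
and no fixed finite collection of further ABoxes repairs it. The hard targets
have no role inclusions and only one inclusion with a complex left-hand side.

We also show how little is missing. If the learner may ask about $\A_\ast$ and
about every ABox with one assertion, then polynomial query learnability with
IQs is restored (Theorem~\ref{thm:upper}). Polynomial time, measured also in
$|\A_\ast|$, is restored exactly when \PNP{} (Corollary~\ref{cor:iff}).
Table~\ref{tab:results} collects these results. Throughout, hypotheses are
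terminologies over the signature of the target, as in \citet{OPM20}. Proofs
omitted from the main text are given in full in the appendix.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{AQ} & \multicolumn{2}{c|}{IQ}\\
ABoxes in membership queries & queries & time & queries & time\\
\hline
$\A_\ast$ only & yes & iff \PNP & \textbf{no} & \textbf{no}\\
$\A_\ast$ and all single assertions & yes & iff \PNP & yes & iff \PNP\\
\hline
all ABoxes \citep{OPM20} & yes & yes & yes & yes\\
\hline
\end{tabular}
\caption{Polynomial query and time learnability of query inseparable \ELH{}
terminologies, uniformly in $\A_\ast$. The entries `no' hold already for one
ABox, and also for rooted conjunctive queries.}
\label{tab:results}
\end{table}

\mypar{Related Work}
The closest lower bounds are due to \citet{KLOW18} and \citet{KOW16}; see
\citet{Oza21} for a survey. We take from them the idea of hiding a word
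$\sigma\in\{r,s\}^n$ in a binary tree of anonymous elements. They hide an
\emph{additional} path. Their bound for IQs needs counterexamples over
exponentially many ABoxes, and their bound for conjunctive queries needs a query
that is not rooted, so neither applies here. We hide a \emph{missing} path
instead. Answering the learner according to an object outside the target class
is a standard method \citep{Ang90,Heg95,HPRW96}. The work lies in finding such
an object for which counterexamples stay short.

Our upper bound simulates the algorithm of \citet{OPM20} and uses the concept
saturation of \citet{KLOW18}. Our NP-hardness proof uses clause gadgets of the
kind with which \citet{MG23} showed that minimal distinguishing modal formulas
are hard to compute. We repeat the gadgets to obtain an exponential gap. Other
recent work treats learning concepts under a known ontology \citep{FJL21},
fitting ontologies to given ABox and query examples \citep{FGL25,GL26}, and
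characterising ontologies by finite interpretations \citep{FHL26}. We know of no
earlier lower bound for learning from queries alone with IQs or rooted
conjunctive queries.

\section{Basic Definitions}

\mypar{Ontologies and Queries}
\emph{Concepts} are built from $\top$ and concept names $X,Y,\dots$ using
$C\sqcap D$ and $\exists\rho.C$, where $\rho$ is a role name. We identify a
concept $C$ with its labelled tree and write $\nodes{C}$ for the number of
nodes. For a word $w=\rho_1\cdots\rho_k$ of role names, $\exists w.C$
abbreviates $\exists\rho_1.\cdots\exists\rho_k.C$. An \emph{\ELH{} terminology}
is a finite set of role inclusions (RIs) $\rho\sqsubseteq\rho'$ and concept
inclusions (CIs) $C\sqsubseteq D$ in which $C$ or $D$ is a concept name. An
\emph{\EL{} terminology} has no RIs. We call a CI a \emph{right CI} if $C$ is a
concept name and a \emph{left CI} otherwise. \citet{OPM20} allow only one right
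CI per concept name; conjoining right-hand sides gives this form. The signature
of $\T$ is $\Sigma_\T$.

An \emph{ABox} $\A$ is a finite set of assertions $X(a)$ and $\rho(a,b)$. Its set
of individuals is $\ind(\A)$, and we also regard $\A$ as an interpretation with
this domain. An AQ is an assertion, and an IQ has the form $C(a)$ or
$\rho(a,b)$. A conjunctive query without free variables is \emph{rooted} if
each of its variables can be reached from one of its individuals by a directed
path of role atoms. These query languages are denoted by $\AQ$, $\IQ$ and
$\CQr$. The size $|\cdot|\geq 1$ of an object is its length as a string, where
names have length one. An IQ $q$ can be written as a rooted conjunctive query
with at most $|q|$ terms. Entailment has its usual first-order meaning. For
CIs, RIs and IQs it is decidable in polynomial time \citep{BBL05}.

\mypar{Canonical Models}
We need a version of the usual finite canonical model \citep{BBL05,LW10} that
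records where each edge comes from. Let $\Hc$ be a terminology and $\A$ an
ABox. The domain of $\J=\J(\Hc,\A)$ consists of $\ind(\A)$ and one
\emph{anonymous} element $z$ for each \emph{occurrence} of a subconcept
$\exists\rho_z.D_z$ in the right-hand side of a right CI of $\Hc$. An individual
$a$ carries the name $X$ if $(\Hc,\A)\models X(a)$, and an anonymous $z$ carries
$X$ if $\Hc\models D_z\sqsubseteq X$. There is a $\rho$-edge from $a$ to $b$ if
$\rho'(a,b)\in\A$ for some $\rho'$ with $\Hc\models\rho'\sqsubseteq\rho$. There
is a $\rho$-edge from an element $d$ to an anonymous $z$ if
$\Hc\models\rho_z\sqsubseteq\rho$ and
\begin{itemize}
\item $d$ is anonymous and $z$ is a top-level conjunct of $D_d$ (a
\emph{nested} edge), or
\item $z$ is a top-level conjunct of $C$ for some $X\sqsubseteq C\in\Hc$ such
that $d$ carries $X$ (an \emph{inherited} edge).
\end{itemize}
Since anonymous elements are occurrences, each has at most one predecessor
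along nested edges.

\begin{lemma}\label{lem:canonical}
$\J(\Hc,\A)$ is a model of $(\Hc,\A)$ and satisfies exactly the IQs entailed by
$(\Hc,\A)$. An anonymous element $z$ satisfies a concept $C$ iff
$\Hc\models D_z\sqsubseteq C$.
\end{lemma}

\begin{lemma}\label{lem:local}
Suppose that $\A'\subseteq\A$ contains every assertion of $\A$ whose first
argument is in $\ind(\A')$. Then $(\Hc,\A)$ and $(\Hc,\A')$ entail the same IQs
about $\ind(\A')$.
\end{lemma}

\mypar{Learning Model}
Fix an ABox $\A_\ast$, a query language $\Qc$, and a set $\Pc$ of ABoxes with
$\A_\ast\in\Pc$, called the \emph{pool}. In the learning framework
$\Fr_\Pc(\ELH,\A_\ast,\Qc)$, the target is an unknown \ELH{} terminology $\T$. A
deterministic learner receives $\Sigma_\T$ and $\A_\ast$ and may pose two kinds
of questions.
\begin{itemize}
\item A \emph{membership query} is a pair $(\A,q)$ with $\A\in\Pc$ and
$q\in\Qc$. The answer says whether $(\T,\A)\models q$.
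\item An \emph{inseparability query} is an \ELH{} terminology $\Hc$ over
$\Sigma_\T$, the \emph{hypothesis}. The answer is `yes' if $(\Hc,\A_\ast)$ and
$(\T,\A_\ast)$ entail the same queries in $\Qc$. Otherwise it is a
\emph{counterexample}, a query $q\in\Qc$ on which they differ.
\end{itemize}
Queries over $\A$ mention only individuals of $\A$ and symbols of $\A$ and
$\T$. The learner must halt with a hypothesis for which the answer would be
`yes'. The framework of \citet{OPM20} is the one whose pool contains all
ABoxes. Learning from queries alone is the case $\Pc=\{\A_\ast\}$.

The \emph{cost} of a run up to some step is the total size of the questions
posed so far. A framework is \emph{polynomial query learnable} if some learner
keeps the cost, at every step, polynomial in $|\T|$ and the size of the largest
counterexample received so far. \emph{Polynomial time learnability} is defined
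in the same way with running time in place of cost. We add the word
\emph{uniformly} if one learner works for all $\A_\ast$, with one polynomial
that takes $|\A_\ast|$ as a further argument.

\section{Learning from Queries Alone}\label{sec:alone}

The ABox for our lower bound is
\[
\A_0=\Aloop\cup\{V(b),\,U(c)\},\qquad
\Aloop=\{u(a,a'),\,r(a',a'),\,s(a',a'),\,p(a',a')\}.
\]
All our targets will entail $B(a)$ but not $B(b)$. A hypothesis must therefore
contain a reason for $B(a)$ that does not apply to $b$. The next lemma describes
the possible reasons. Call a concept \emph{plain} if it contains no concept
name, uses only the roles $r,s,p$, and each of its nodes has at most one child
per role.

\begin{lemma}\label{lem:reason}
Let $\Hc$ be an \ELH{} terminology such that $(\Hc,\Aloop)$ entails $B(a)$ and
no other assertion about $a,a'$ outside $\Aloop$. Then
$\Hc\models\exists u.D\sqsubseteq B$ for some plain $D$ with
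$\nodes{D}\leq|\Hc|$.
\end{lemma}

The target will generate below $b$ a tree that satisfies almost every small
plain concept, so that a suitable $D$ is hard to find. This tree has to conceal
where it is incomplete, although the learner can see all concept names in it.
The following ambiguity makes that possible.

\begin{example}\label{ex:ambiguity}\upshape
The terminologies
$\{V\sqsubseteq\exists u.(P\sqcap\exists r.U),\ P\sqsubseteq\exists s.U\}$ and
$\{V\sqsubseteq\exists u.(P\sqcap\exists s.U),\ P\sqsubseteq\exists r.U\}$
entail the same queries over $\{V(b)\}$. In both, the element carrying $P$ has
an $r$-edge and an $s$-edge. One is nested and the other is inherited, and
queries over $\{V(b)\}$ cannot tell which is which. One membership query over
$\{P(b)\}$ would tell.\hfill$\triangleleft$
\end{example}

\mypar{The reference terminology}
Let $n\geq 2$. For each \emph{level} $1\leq t\leq n$ take concept names
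$P_{t,0},\dots,P_{t,n-1}$ and $W_{t,1},\dots,W_{t,2n}$. We write $P_{t,n}$ for $U$
and $P_{0,0}$ for $\top$. Put $S_{t,n-1}=\exists p.U$ and, for
$0\leq i\leq n-2$,
\[
S_{t,i}=\exists p.U\sqcap\bigsqcap_{1\leq j\leq 2n}
\bigl(\exists r.Z_{t,j}\sqcap\exists s.Z_{t,j}\bigr),
\qquad\text{where } Z_{t,j}=W_{t,j}\sqcap\exists p.U .
\]
The terminology $\Rc$ consists of the following CIs, for $1\leq t\leq n$,
$0\leq i<n$ and $1\leq j\leq 2n$:
\begin{align}
U&\sqsubseteq\exists r.U\sqcap\exists s.U\sqcap\exists p.U,\label{eq:U}\\
V&\sqsubseteq\exists u.P_{n,0},\\
P_{t,i}&\sqsubseteq\exists r.P_{t,i+1}\sqcap\exists s.P_{t,i+1}\sqcap S_{t,i},\\
W_{t,j}&\sqsubseteq\exists p.P_{t-1,0}\sqcap
\bigsqcap_{k\neq j}\bigl(\exists r.W_{t,k}\sqcap\exists s.W_{t,k}\bigr).
\end{align}
For a terminology of this shape, the \emph{chase} $\I(\Rc,\A)$ is obtained from
$\A$ by attaching, at every element that carries a name $X$ with
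$X\sqsubseteq C\in\Rc$, one fresh copy of the tree of $C$, and treating the new
elements in the same way. It is standard that the chase satisfies exactly the
conjunctive queries entailed by $(\Rc,\A)$.

We only consider ABoxes in which the names $P_{t,i}$ ($t\geq1$, $i<n$) and
$W_{t,j}$ do not occur. In the chase, each element carrying $P_{t,0}$ with
$t\geq1$ is the root of a complete binary $\{r,s\}$-tree of depth $n$ whose nodes
at depth $i$ carry $P_{t,i}$. We call this tree a \emph{block} of level $t$. Its
leaf at the end of the word $w\in\{r,s\}^n$ is its \emph{$w$-exit}.

\mypar{The targets}
Let $\sigma=\sigma_1\cdots\sigma_n\in\{r,s\}^n$, and let $\bar\sigma_i$ be the
role in $\{r,s\}$ other than $\sigma_i$. For $1\leq t\leq n$ we define concepts
that follow $\sigma$ to the exit, and concepts that stop one step early:
\begin{align*}
F_{t,n}&=U, & F_{t,i}&=P_{t,i}\sqcap\exists\sigma_{i+1}.F_{t,i+1}
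&&(1\leq i<n),\\
F^-_{t,n-1}&=P_{t,n-1}, &
F^-_{t,i}&=P_{t,i}\sqcap\exists\sigma_{i+1}.F^-_{t,i+1} &&(0\leq i<n-1).
\end{align*}
Let $F^-_{0,0}=\top$. The terminology $\Rc_\sigma$ consists of \eqref{eq:U} and
\begin{align}
V&\sqsubseteq\exists u.F^-_{n,0},\label{eq:Vs}\\
P_{t,i}&\sqsubseteq\exists\bar\sigma_{i+1}.F_{t,i+1}\sqcap S_{t,i},
\label{eq:Ps}\\
W_{t,j}&\sqsubseteq\exists p.F^-_{t-1,0}\sqcap
\bigsqcap_{k\neq j}\bigl(\exists r.W_{t,k}\sqcap\exists s.W_{t,k}\bigr).
\label{eq:Ws}
\end{align}
This applies Example~\ref{ex:ambiguity} at every depth of every block. Edges
that agree with $\sigma$ are nested and the others are inherited. The target is
\[
\T_\sigma=\Rc_\sigma\cup\{C_\sigma\sqsubseteq B\},\qquad
C_\sigma=\exists u.\exists(\sigma p)^n.\exists r.\top .
\]
All $\T_\sigma$ are \EL{} terminologies of size $O(n^3)$ with the same signature
$\Sigma_n$.

\begin{lemma}\label{lem:shape}
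The chase $\I(\Rc_\sigma,\A)$ is isomorphic to the result of deleting from
$\I(\Rc,\A)$ the $\sigma$-exit of every block, with all its descendants. The set
$\beta_\sigma(\A)$ of its elements that satisfy $C_\sigma$ consists of
individuals, and $\beta_\sigma(\A_0)=\{a\}$. Moreover, for
$\sigma'\in\{r,s\}^n$, we have
$(\T_{\sigma'},\A_0)\models\exists u.\exists\sigma.U(b)$ iff
$\sigma'\neq\sigma$.
\end{lemma}

\mypar{The teacher's strategy}
Fix a finite pool $\Pc\ni\A_0$, choose the names $P_{t,i}$ and $W_{t,j}$ outside
it, and let $M=\sum_{\A\in\Pc}|\ind(\A)|$. By the pigeonhole principle there is
a set $\Gamma\subseteq\{r,s\}^n$ of at least $2^{n-M}$ words such that, for each
$\A\in\Pc$, the set $\beta_\sigma(\A)$ is the same for all $\sigma\in\Gamma$. The
\emph{decoy} $\Dc_\A$ is $\I(\Rc,\A)$ with $B$ added to the individuals in this
set. In particular, $\Dc_{\A_0}$ is $\I(\Rc,\A_0)$ with $B$ added to $a$. The
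teacher will answer according to the decoys. Each such answer is correct for
almost all targets.

\begin{lemma}\label{lem:few}
Let $\A\in\Pc$ and let $q$ be an IQ or a rooted conjunctive query. For all but
at most $|q|$ words $\sigma\in\Gamma$, we have $(\T_\sigma,\A)\models q$ iff
$\Dc_\A\models q$.
\end{lemma}

It remains to answer inseparability queries. It would not be enough to show
that every hypothesis differs from the decoy. The learner's budget grows with
the counterexamples, so a learner that could force longer and longer
counterexamples would eventually be allowed to test all $2^n$ words. We need a
bound on their size that does not grow with the hypothesis. This is the purpose
of the levels and of the names $W_{t,j}$.

\begin{lemma}\label{lem:short}
There is a constant $\kappa\geq 1$ such that, for all $n\geq2$ and every \ELH{}
terminology $\Hc$ over $\Sigma_n$ with $|\Hc|<2^n$, the knowledge base
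$(\Hc,\A_0)$ and the decoy $\Dc_{\A_0}$ disagree on some IQ of size at most
$\kappa n^2$.
\end{lemma}

The proof has two steps. Suppose that $\Hc$ agrees with the decoy on all such
IQs. There are too many paths through the names $W_{t,j}$ for $\Hc$ to produce
them all by nesting. So on each level two of these names inherit their edges to
each other, and these edges can be followed arbitrarily far. We then embed any
plain concept with fewer than $2^n$ nodes below $b$. A path that always enters
the larger subtree runs through a block, and one short IQ guarantees that it
fits. The subtrees that branch off are at most half as large, and the inherited
edges pass them on to the next level. Hence the reason for $B(a)$ given by
Lemma~\ref{lem:reason} also yields $B(b)$, a contradiction.

\begin{theorem}\label{thm:main}
Let $\Qc\in\{\IQ,\CQr\}$ and let $\Pc$ be any finite pool containing $\A_0$. Then
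$\Fr_\Pc(\ELH,\A_0,\Qc)$ is not polynomial query learnable. More precisely, for
every learner and all large $n$ there is an \EL{} target of size $O(n^3)$, with
one left CI, and a run on it that reaches cost $\Omega(2^n/n^2)$ while all
counterexamples received have size $O(n^2)$. The constant in $\Omega$ depends
only on $\Pc$.
\end{theorem}

\begin{proof}
Let $N=(|\Gamma|-2)/(\kappa n^2)$ and run the learner on $\Sigma_n$ and $\A_0$.
As long as the cost, including the current question, is at most $N$, answer as
follows. For a membership query $(\A,q)$, say whether $\Dc_\A\models q$. For a
hypothesis $\Hc$, which has size at most $N<2^n$, return the IQ of
Lemma~\ref{lem:short}.

By Lemma~\ref{lem:few}, the answer to a question of size $\ell$ is incorrect for
at most $\kappa n^2\ell$ targets $\T_\sigma$ with $\sigma\in\Gamma$. So there are
two distinct words $\sigma,\sigma'\in\Gamma$ for which all the answers are
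correct. By Lemma~\ref{lem:shape}, $\T_\sigma$ and $\T_{\sigma'}$ differ on an IQ
over $\A_0$, so no output is correct for both. The learner therefore cannot halt
before it poses a question that raises the cost above $N$. Up to that point, the
run is a valid run for the target $\T_\sigma$.
\end{proof}

\section{Learning with Single Assertions}\label{sec:single}

The targets of Section~\ref{sec:alone} are easy to identify if the learner can
assert $P_{t,i}$ of an isolated individual. We show that this ability suffices
for all targets. Let $\Pc_1$ be the pool that consists of $\A_\ast$ and all ABoxes
with exactly one assertion. Unlike a finite pool, it reaches every symbol of
every target.

\mypar{Polynomially many queries}
With $\Pc_1$ and IQs, the learner can test whether $\T$ entails a given RI or
right CI. It can thus compute the set $\T_0$ of all RIs and all inclusions
between concept names over $\Sigma_\T$ that $\T$ entails. It can also compute
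\[
\A^+=\A_\ast\cup\{X(a)\mid a\in\ind(\A_\ast),\ (\T,\A_\ast)\models X(a)\}.
\]
For a terminology $\Gc$ over $\Sigma_\T$ with $\T\models\Gc$, define $\Gc^+$ as
follows. Take $\T_0$ and the right CIs of $\Gc$. Then, in some fixed order, keep
adding names from $\Sigma_\T$ to non-root nodes of the right-hand sides as long
as the CIs remain entailed by $\T$. This takes polynomial time with membership
queries from $\Pc_1$. The result has no left CIs, has signature $\Sigma_\T$, and
has size polynomial in $|\Gc|$ and $|\T|$.

\begin{lemma}\label{lem:saturation}
Let $\Gc$ be a terminology over $\Sigma_\T$ with $\T\models\Gc$.
\begin{enumerate}
\item $\J(\Gc^+,\A^+)$ satisfies every CI $C\sqsubseteq Y$ with $Y\in\Sigma_\T$
that $\T$ entails. In particular, it is a model of $\Gc$.
\item $(\T^+,\A^+)$ and $(\T,\A_\ast)$ entail the same IQs. Also, $\T^+$ and $\T$
entail the same CIs $X\sqsubseteq C$ with $X\in\Sigma_\T$.
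\item There is a set $\Lc$ of CIs $C\sqsubseteq Y$ over $\Sigma_\T$, of size
polynomial in $|\T|$ and $|\A_\ast|$, such that $\T\models\Lc$ and
$(\T_0\cup\Lc,\A_\ast)\models\A^+$.
\end{enumerate}
\end{lemma}

So the learner can learn $\T^+$ over $\A^+$, and supply left CIs that derive
$\A^+$ from $\A_\ast$ by search. It cannot test whether $\T$ entails these CIs,
but it is enough that they hold in its current canonical model.

\begin{theorem}\label{thm:upper}
$\Fr_{\Pc_1}(\ELH,\A_\ast,\IQ)$ is uniformly polynomial query learnable, by a
learner that runs in polynomial time given an NP oracle.
\end{theorem}

\mypar{Polynomial time}
The search cannot be avoided. Given a propositional formula, we build an ABox in
which a small concept holds at $a$ and fails at $b$ if the formula is
satisfiable. If it is not, every such concept is exponentially large.

\begin{theorem}\label{thm:np}
Let $\Qc\in\{\AQ,\IQ\}$. If $\Fr_{\Pc_1}(\ELH,\A_\ast,\Qc)$ is uniformly
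polynomial time learnable, then \PNP. This holds even if the target is a single
left CI and the pool also contains all subsets of $\A_\ast$.
\end{theorem}

For AQs the pool $\{\A_\ast\}$ already gives an upper bound like that of
Theorem~\ref{thm:upper}. The learner asks all of the polynomially many AQs and
uses the NP oracle to find a smallest terminology that agrees with the answers.
We obtain the remaining entries of Table~\ref{tab:results}.

\begin{corollary}\label{cor:iff}
Each of $\Fr_{\{\A_\ast\}}(\ELH,\A_\ast,\AQ)$, $\Fr_{\Pc_1}(\ELH,\A_\ast,\AQ)$ and
$\Fr_{\Pc_1}(\ELH,\A_\ast,\IQ)$ is uniformly polynomial query learnable, and is
uniformly polynomial time learnable iff \PNP.
\end{corollary}

\section{Conclusion}

The polynomial time algorithm of \citet{OPM20} for IQs uses invented ABoxes for
two purposes. Single assertions reveal which concept name is responsible for an
anonymous successor. With the fixed ABox alone, learning has exponential cost.
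Larger ABoxes reveal the left-hand sides of inclusions. Without them these can
still be found, but not in uniformly polynomial time unless \PNP.

Some questions remain. For targets of size $m$, Theorem~\ref{thm:main} gives
cost $2^{\Omega(m^{1/3})}$, whereas trying all terminologies in order of size
costs $2^{O(m\log m)}$. We have not determined the exact exponent. Our hard
targets have one left CI, and we leave open the case of targets with none.
Finally, the ABox in Theorem~\ref{thm:np} is part of the input, and we do not
know whether one fixed ABox suffices there.

\appendix

\section{Proofs for Section ``Basic Definitions''}

\begin{proof}[Proof of Lemma~\ref{lem:canonical}]
Every label and every edge of $\J$ is justified by an entailment. By induction
on $C$ we therefore get
\begin{equation}\label{eq:sound}
a\in C^\J\ \Rightarrow\ (\Hc,\A)\models C(a),\qquad
z\in C^\J\ \Rightarrow\ \Hc\models D_z\sqsubseteq C .
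\end{equation}
Induction on $D_z$, using the nested edges, gives $z\in D_z^\J$. Clearly $\J$
satisfies $\A$ and the RIs. If $d$ carries $X$ and $X\sqsubseteq C\in\Hc$, then
$d$ carries the top-level names of $C$, and its inherited edges witness the
other conjuncts. If $C\sqsubseteq X\in\Hc$ and $d\in C^\J$, then $d$ carries $X$
by \eqref{eq:sound}. So $\J$ is a model of $(\Hc,\A)$, which gives the converses
of \eqref{eq:sound}. The role assertions true in $\J$ are entailed by definition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Take a model of $(\Hc,\A')$ and add a new element for each individual in
$\ind(\A)\setminus\ind(\A')$. Let the new elements carry all concept names and
have edges of every role to every element. They satisfy all concepts, and the
old elements satisfy the same concepts as before. The result is a model of
$(\Hc,\A)$ that satisfies the same IQs about $\ind(\A')$. So every such IQ
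entailed by $(\Hc,\A)$ is entailed by $(\Hc,\A')$. The converse holds because
$\A'\subseteq\A$.
\end{proof}

\section{Proofs for Section ``Learning from Queries Alone''}

\begin{proof}[Proof of Lemma~\ref{lem:reason}]
As an interpretation, $\Aloop$ falsifies $B(a)$, so it is not a model of $\Hc$.
It satisfies the RIs of $\Hc$, since no new role assertion is entailed. It
satisfies the right CIs, since no element carries a name. So it violates a left
CI $C\sqsubseteq X$ at some $e\in\{a,a'\}$. Then $X(e)$ is entailed, and hence
$X=B$ and $e=a$.

Since $a$ satisfies $C$ in $\Aloop$, the concept $C$ is a possibly empty
conjunction of concepts $\exists u.D_i$, where the $D_i$ contain no concept
names and only the roles $r,s,p$. Take the conjunction of the $D_i$ and
repeatedly merge siblings that are reached by the same role. This gives a plain
$D$ with $\nodes{D}\leq|\Hc|$ and $\emptyset\models\exists u.D\sqsubseteq C$.
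\end{proof}

The name $B$ occurs neither in $\Rc_\sigma$ nor in $C_\sigma$. So the conjunctive
queries entailed by $(\T_\sigma,\A)$ are those true in $\I(\Rc_\sigma,\A)$ after
adding $B$ to the elements of $\beta_\sigma(\A)$. We use this in the next two
proofs.

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $t\geq1$ and $i<n$. In $\I(\Rc_\sigma,\A)$, every element carrying $P_{t,i}$ is
created as the root of a copy of $F_{t,i}$ or $F^-_{t,i}$. It receives from
\eqref{eq:Ps} the subtrees of $S_{t,i}$ and a $\bar\sigma_{i+1}$-child carrying
$P_{t,i+1}$. It receives a $\sigma_{i+1}$-child carrying $P_{t,i+1}$ from the concept
that created it, unless that concept is $F^-_{t,n-1}$. By \eqref{eq:Vs} and
\eqref{eq:Ws}, all roots of blocks are created by $F^-_{t,0}$. So the elements
created by the concepts $F^-_{t,i}$ are exactly those reached from the root,
inside the block, by a proper prefix of $\sigma$. Each block thus lacks its
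$\sigma$-exit and nothing else. All remaining elements get the same children in
both chases. This proves the first statement.

Only individuals have $u$-successors, because $V$ occurs on no right-hand side.
So $\beta_\sigma(\A)\subseteq\ind(\A)$. For $\A_0$, the only candidates are $a$
and $b$, and $a$ satisfies $C_\sigma$.

Consider a walk in $\I(\Rc_\sigma,\A_0)$ that reads $\sigma$ from the root of a
block of level $t$. It cannot stay in the block, since the $\sigma$-exit is
missing. It cannot leave the block in its last step, since $S_{t,n-1}$ provides
only a $p$-edge. So it leaves earlier, to an element created by some $Z_{t,j}$,
and then takes at least one more step. It ends at an element created by a
conjunct $\exists r.W_{t,k}$ or $\exists s.W_{t,k}$ of \eqref{eq:Ws}. Such an
element does not carry $U$. Its only $p$-child is the root of a block of level
$t-1$ if $t>1$, and has no successors if $t=1$.

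It follows that no walk from $b$ reads $u(\sigma p)^nr$, so
$\beta_\sigma(\A_0)=\{a\}$. It also follows that
$(\T_\sigma,\A_0)\not\models\exists u.\exists\sigma.U(b)$. For
$\sigma'\neq\sigma$, the $\sigma$-exit of the first block is present in
$\I(\Rc_{\sigma'},\A_0)$, so $(\T_{\sigma'},\A_0)$ entails this query.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
By Lemma~\ref{lem:shape}, for $\sigma\in\Gamma$ the queries entailed by
$(\T_\sigma,\A)$ are those true in $\Dc_\A$ after deleting the $\sigma$-exits and
their descendants. If $\Dc_\A\not\models q$, then $q$ is entailed for no
$\sigma\in\Gamma$.

Otherwise, fix a match of $q$ in $\Dc_\A$. Its image has at most $|q|$ elements.
The query is rooted, and the only edge into an element that is not an
individual comes from its parent. So whenever the image contains a descendant
of an exit, it contains that exit. Hence the match survives the deletion unless
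its image contains a $\sigma$-exit. Each element is a $\sigma$-exit for at most
one $\sigma$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:short}}

Write $\Dc$ for $\Dc_{\A_0}$. All IQs used below have size $O(n^2)$,
independently of $\Hc$. Choose $\kappa$ so that their size is at most
$\kappa n^2$, and call IQs of at most this size \emph{short}. Suppose for a
contradiction that $|\Hc|<2^n$ and that $(\Hc,\A_0)$ entails exactly those short
IQs that are true in $\Dc$.

The IQs $\exists\rho.U(c)$ with $\rho\in\{r,s,p\}$ are true in $\Dc$. By
Lemma~\ref{lem:local} applied to $\{U(c)\}$, we get
$\Hc\models U\sqsubseteq\exists\rho.U$. Therefore
\begin{equation}\label{eq:Uplain}
\Hc\models U\sqsubseteq D\quad\text{for every plain }D.
\end{equation}

For a level $1\leq t\leq n$, an index $1\leq j\leq 2n$ and a word
$w\in\{r,s\}^{n-1}$, define
\begin{equation}\label{eq:K}
\begin{aligned}
K_{n-1}&=\exists r.U\sqcap\exists s.U\sqcap\exists p.U,\\
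K_i&=\exists w_{i+1}.K_{i+1}\sqcap\exists p.U\sqcap
\exists r.Z_{t,j}\sqcap\exists s.Z_{t,j}\qquad(0\leq i\leq n-2).
\end{aligned}
\end{equation}
Let $\mathcal K_t$ be the set of the concepts $K_0$ obtained from all choices of
$j$ and $w$, and let $\mathcal K_0=\{\top\}$. These concepts have size $O(n)$. In
$\Dc$, every node at depth $i$ of a block of level $t$ satisfies $K_i$. So the
root of such a block satisfies all of $\mathcal K_t$.

Call a pair $(j,k)$ of distinct indices \emph{good} for level $t$ if
\[
\Hc\models W_{t,j}\sqsubseteq\exists\rho.(W_{t,k}\sqcap\exists p.K)
\qquad\text{for all }\rho\in\{r,s\}\text{ and }K\in\mathcal K_{t-1},
\]
and \emph{bad} otherwise.

\begin{claim}\label{cl:pair}
For every $1\leq t\leq n$ there are $j\neq k$ such that both $(j,k)$ and $(k,j)$
are good for level $t$.
\end{claim}

\begin{proof}
Suppose not. Then the bad pairs contain a tournament on $\{1,\dots,2n\}$. Let
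$I$ be any set of $n$ indices. Every finite tournament has a directed
Hamiltonian path \citep{Red34}, so $I$ can be listed as $j_1,\dots,j_n$ with all
pairs $(j_i,j_{i+1})$ bad. For $i<n$ choose $\rho_i\in\{r,s\}$ and
$K^{(i)}\in\mathcal K_{t-1}$ with
\begin{equation}\label{eq:bad}
\Hc\not\models W_{t,j_i}\sqsubseteq
\exists\rho_i.(W_{t,j_{i+1}}\sqcap\exists p.K^{(i)}).
\end{equation}
Define
\[
Q_n=W_{t,j_n},\qquad
Q_i=W_{t,j_i}\sqcap\exists\rho_i.(Q_{i+1}\sqcap\exists p.K^{(i)}),\qquad
\pi=u\,(rrp)^{n-t}\,r .
\]
In $\Dc$, a walk reading $u(rrp)^{n-t}$ leads from $b$ to the root of a block of
level $t$, and this root has an $r$-child carrying $W_{t,j_1}$. By the CIs for the
names $W_{t,j}$ in $\Rc$, that child satisfies $Q_1$. So the IQ
$\exists\pi.Q_1(b)$, of size $O(n^2)$, is true in $\Dc$. By our assumption and
Lemma~\ref{lem:canonical}, it is true in $\J=\J(\Hc,\A_0)$.

Hence $\J$ has elements $z_1,\dots,z_n$ such that $z_1$ is reached from $b$ along
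$\pi$, each $z_i$ carries $W_{t,j_i}$, and $z_{i+1}$ is a $\rho_i$-successor of $z_i$
that satisfies $\exists p.K^{(i)}$. They are anonymous, since $b$ occurs in no
role assertion.

No $z_i$ carries a second name $X$. Otherwise $(\Hc,\A_0)$ would entail the short
IQ
\[
\exists\pi\rho_1\cdots\rho_{i-1}.(W_{t,j_i}\sqcap X)(b),
\]
whereas no element of $\Dc$ carries two names. If the edge from $z_i$ to
$z_{i+1}$ were inherited, it would thus come from a CI with left-hand side
$W_{t,j_i}$, and we would have
$\Hc\models W_{t,j_i}\sqsubseteq\exists\rho_i.D_{z_{i+1}}$. By
Lemma~\ref{lem:canonical},
$\Hc\models D_{z_{i+1}}\sqsubseteq W_{t,j_{i+1}}\sqcap\exists p.K^{(i)}$, so this
contradicts \eqref{eq:bad}. All these edges are therefore nested.

An element has at most one predecessor along nested edges. So $z_n$ determines
$z_{n-1},\dots,z_1$, and through their names it determines $I$. Distinct sets $I$
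thus give distinct anonymous elements, and
$|\Hc|\geq\binom{2n}{n}\geq 2^n$, a contradiction.
\end{proof}

\begin{claim}\label{cl:embed}
For every $0\leq t\leq n$ and every plain $D$ with $\nodes{D}<2^{t+1}$, there is
$K\in\mathcal K_t$ with $\Hc\models K\sqsubseteq D$.
\end{claim}

\begin{proof}
We use induction on $t$. For $t=0$, the only such $D$ is $\top$. Let $t\geq1$ and
take $j,k$ from Claim~\ref{cl:pair}. For a plain $E$, let $E^\circ$ be $E$ without
its top-level conjunct for the role $p$, if it has one. We first show, by an
inner induction on $E$, that
\begin{equation}\label{eq:wait}
\Hc\models W_{t,j}\sqsubseteq E^\circ\ \text{ and }\
\Hc\models W_{t,k}\sqsubseteq E^\circ
\qquad\text{for every plain $E$ with }\nodes{E}<2^t .
\end{equation}
Let $\exists\rho.E_1$ be a conjunct of $E^\circ$, so $\rho\in\{r,s\}$. If $E_1$ has
a conjunct $\exists p.E_2$, then $\nodes{E_2}<2^t$, and the outer induction gives
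$K\in\mathcal K_{t-1}$ with $\Hc\models K\sqsubseteq E_2$. Otherwise take any
$K\in\mathcal K_{t-1}$. The inner induction gives
$\Hc\models W_{t,k}\sqsubseteq E_1^\circ$, so
$\Hc\models W_{t,k}\sqcap\exists p.K\sqsubseteq E_1$. Since $(j,k)$ is good,
$\Hc\models W_{t,j}\sqsubseteq\exists\rho.E_1$. The same argument applies with $j$
and $k$ exchanged, which proves \eqref{eq:wait}. As
$Z_{t,j}=W_{t,j}\sqcap\exists p.U$, statements \eqref{eq:Uplain} and
\eqref{eq:wait} yield
\begin{equation}\label{eq:light}
\Hc\models Z_{t,j}\sqsubseteq E
\qquad\text{for every plain $E$ with }\nodes{E}<2^t .
\end{equation}

Now let $D$ be plain with $\nodes{D}<2^{t+1}$. We follow a heavy path, as in
\citet{ST83}. Put $D_0=D$. For $0\leq i\leq n-2$, let $D_{i+1}$ be a largest one
among the at most two subtrees attached to the root of $D_i$ by $r$ or $s$, and
let $w_{i+1}$ be its role. If there is no such subtree, put $D_{i+1}=\top$ and
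$w_{i+1}=r$. If there are two, the one not chosen has fewer than $2^t$ nodes.

Define $K_0,\dots,K_{n-1}$ by \eqref{eq:K} from $t$, $j$ and $w$. We show
$\Hc\models K_i\sqsubseteq D_i$ for $i=n-1,\dots,0$. For $i=n-1$ this follows
from \eqref{eq:Uplain}. For $i\leq n-2$, the concept $D_i$ has at most three
conjuncts. The one for $p$ follows from $\exists p.U$ by \eqref{eq:Uplain}. The
one for $w_{i+1}$ follows from $\exists w_{i+1}.K_{i+1}$. The remaining one follows
from $\exists r.Z_{t,j}\sqcap\exists s.Z_{t,j}$ by \eqref{eq:light}. Thus
$K_0\in\mathcal K_t$ is as required.
\end{proof}

We can now finish the proof. Assertions are short IQs, and $B(a)$ is the only
assertion outside $\A_0$ that is true in $\Dc$. By Lemmas~\ref{lem:local}
and~\ref{lem:reason}, there is a plain $D$ with $\nodes{D}<2^n$ and
$\Hc\models\exists u.D\sqsubseteq B$. Claim~\ref{cl:embed} gives
$K\in\mathcal K_n$ with $\Hc\models K\sqsubseteq D$. The short IQ $\exists u.K(b)$
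is true in $\Dc$, so $(\Hc,\A_0)$ entails it. Hence $(\Hc,\A_0)\models B(b)$. But
$B(b)$ is short and false in $\Dc$, a contradiction.\qed

\section{Proofs for Section ``Learning with Single Assertions''}

We use the following description of entailment for a terminology $\mathcal S$
without left CIs and an arbitrary ABox $\A$.
\begin{itemize}
\item[(E1)] $(\mathcal S,\A)\models Y(a)$ iff there is $X(a)\in\A$ with
$\mathcal S\models X\sqsubseteq Y$.
\item[(E2)] $(\mathcal S,\A)\models\exists\rho.C(a)$ iff either there is
$X(a)\in\A$ with $\mathcal S\models X\sqsubseteq\exists\rho.C$, or there is
$\rho'(a,b)\in\A$ with $\mathcal S\models\rho'\sqsubseteq\rho$ and
$(\mathcal S,\A)\models C(b)$.
\end{itemize}
For (E1), label the individuals by its right-hand condition in the construction
of $\J(\mathcal S,\A)$. As there are no left CIs, the result is still a model.
Then (E2) can be read off $\J(\mathcal S,\A)$ using Lemma~\ref{lem:canonical}. If
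$X$ does not occur in $\mathcal S$, then $\mathcal S$ entails only tautological
CIs $X\sqsubseteq C$.

\begin{proof}[Proof of Lemma~\ref{lem:saturation}]
Let $\T\models C\sqsubseteq Y$ with $Y\in\Sigma_\T$. We first observe that, for any
ABox $\A$, no anonymous element of $\J(\Gc^+,\A)$ violates this CI. Indeed, if $z$
satisfies $C$, then $\Gc^+\models D_z\sqsubseteq C$, and so
$\T\models D_z\sqsubseteq Y$. Adding $Y$ to the root of $D_z$ thus leaves its CI
entailed by $\T$. By the construction of $\Gc^+$, the name $Y$ is already there.

(1) If an individual $a$ satisfies $C$ in $\J(\Gc^+,\A^+)$, then
$(\T,\A_\ast)\models C(a)$, so $Y(a)\in\A^+$. With the observation, this proves the
first statement. It covers the left CIs of $\Gc$, and the other axioms of $\Gc$
follow from $\Gc^+$.

(2) Clearly $(\T,\A_\ast)$ entails $(\T^+,\A^+)$. By (1) with $\Gc=\T$, the
interpretation $\J(\T^+,\A^+)$ is a model of $(\T,\A_\ast)$. So the two entail the
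same IQs by Lemma~\ref{lem:canonical}. For the second statement, apply this with
$\{X(a)\}$ in place of $\A_\ast$, and note that $(\T_0,\{X(a)\})$ entails the
corresponding ABox $\A^+$.

(3) Start with $\Lc=\emptyset$. Let $\A'\subseteq\A^+$ consist of $\A_\ast$ and the
concept assertions about $\ind(\A_\ast)$ entailed by $(\T_0\cup\Lc,\A_\ast)$, and
suppose $\A'\neq\A^+$. By (E1), the concept assertions true in $\J(\T^+,\A')$ are
those of $\A'$. So this interpretation is not a model of $\T$. It must violate a
left CI $C\sqsubseteq Y$ of $\T$, and by the observation it does so at an
individual $a$.

Expand the entailment $(\T^+,\A')\models C(a)$ recursively using (E2). Whenever the
first alternative applies to a subconcept $\exists\rho.C_1$, replace that
subconcept by the name $X$. This gives a concept $C'$ over $\Sigma_\T$ with
$|C'|\leq|C|$, $\T\models C'\sqsubseteq C$ and $(\T_0,\A')\models C'(a)$. Adding
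$C'\sqsubseteq Y$ to $\Lc$ keeps $\T\models\Lc$ and adds $Y(a)$ to $\A'$. After at
most $|\Sigma_\T|\cdot|\ind(\A_\ast)|$ such steps, $\A'=\A^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use the following result of \citet[Theorem~6 and Algorithm~4 of the full
version]{OPM20}. With membership queries over arbitrary ABoxes, \ELH{}
terminologies are uniformly polynomial time learnable for IQs, by a learner
$\mathsf L$ all of whose hypotheses are entailed by the target. We need it only
for targets without left CIs, where it goes back to \citet{KOW16}.

Our learner computes $\T_0$ and $\A^+$ and simulates $\mathsf L$ with target $\T^+$
and fixed ABox $\A^+$. Both have polynomial size.

A membership query of $\mathsf L$ is answered in polynomial time by dynamic
programming over subconcepts and individuals, using (E1) and (E2). This
requires the RIs in $\T_0$ and tests of the form $\T^+\models X\sqsubseteq C$ with
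$X\in\Sigma_\T$. By Lemma~\ref{lem:saturation}(2), such a test is the membership
query $(\{X(a)\},C(a))$ for $\T$.

Suppose that $\mathsf L$ submits or outputs a hypothesis $\Gc$. Then
$\T\models\Gc$. We compute $\Gc^+$ and $\J=\J(\Gc^+,\A^+)$, and find a smallest set
$\Lc$ of CIs $C\sqsubseteq Y$ over $\Sigma_\T$ such that
\[
\J\models\Lc\qquad\text{and}\qquad(\T_0\cup\Lc,\A_\ast)\models\A^+ .
\]
By Lemma~\ref{lem:saturation}(1) and (3), there is such a set of polynomial size.
Both conditions can be checked in polynomial time without the teacher, so $\Lc$
can be found in polynomial time with an NP oracle. We submit
$\Hc=\Gc^+\cup\Lc$, and halt with $\Hc$ if the answer is `yes'.

The interpretation $\J$ is a model of $(\Hc,\A_\ast)$, and $(\Hc,\A_\ast)$ entails
$(\Gc^+,\A^+)$. So $(\Hc,\A_\ast)$ entails exactly the IQs true in $\J$, and all of
them are entailed by $(\T,\A_\ast)$. A counterexample $q$ is therefore entailed by
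$(\T,\A_\ast)$ and false in $\J$. By Lemma~\ref{lem:saturation},
$(\T^+,\A^+)\models q$ and $\J$ is a model of $(\Gc,\A^+)$. Hence $q$ is a valid
counterexample to $\Gc$, and we pass it to $\mathsf L$. In particular, the answer
is `yes' at the latest when $\Gc$ is correct. Each step of $\mathsf L$ is simulated
with polynomial overhead, and $\mathsf L$ receives the same counterexamples as our
learner, so the required bounds hold at every step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\varphi$ be a CNF with variables $x_1,\dots,x_n$ and clauses
$\gamma_1,\dots,\gamma_m$. A word in $\{r,s\}^n$ encodes an assignment, with $r$
for true and $s$ for false. By adding fresh variables and two unit clauses, we
may assume that $n\geq m$ and that every satisfying word contains both letters.

\emph{The ABox.} The individuals of $\A_\varphi$ are $a,a',b,g_0,\dots,g_n$ and
the tuples $(t,j,i,f)$ with $1\leq t\leq n$, $1\leq j\leq m$, $0\leq i<n$ and
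$f\in\{0,1\}$. We write $(t,j,n,0)$ for $a'$ and $(t,j,n,1)$ for $g_{t-1}$. The
ABox contains $\Aloop$, the assertion $u(b,g_n)$ and, for all $t,j,i,f$ in the
ranges above and $\rho\in\{r,s\}$,
\begin{gather*}
r(g_t,a'),\qquad s(g_t,a'),\qquad p(g_t,(t,j,0,0)),\\
p((t,j,i,f),a'),\qquad \rho((t,j,i,f),(t,j,i+1,f')).
\end{gather*}
Here $f'=1$ iff $f=1$ or giving $x_{i+1}$ the value $\rho$ satisfies $\gamma_j$. So a
word $w\in\{r,s\}^n$ leads from $(t,j,0,0)$ to $g_{t-1}$ if it satisfies $\gamma_j$,
and to $a'$ otherwise.

\emph{Unsatisfiable formulas.} We claim that, if $\varphi$ is unsatisfiable, then
every plain $D$ that is false at $g_t$ in $\A_\varphi$ has at least $2^t$ nodes. This
is trivial for $t=0$. Let $t\geq1$. As $a'$ satisfies all plain concepts, $D$ has a
conjunct $\exists p.D'$ with $D'$ false at $(t,j,0,0)$ for every $j$. Each tuple
with $i<n$ has exactly one successor for each of $r,s,p$, and its $p$-successor
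is $a'$. So for each $j$ some path from the root of $D'$ spells a word
$w^j\in\{r,s\}^n$ and ends in a subtree that is false at the individual reached
from $(t,j,0,0)$ by $w^j$. This individual cannot be $a'$. It is thus $g_{t-1}$,
and $w^j$ satisfies $\gamma_j$. Since $\varphi$ is unsatisfiable, the words $w^j$ are
not all equal. Hence $D$ has two disjoint subtrees that are false at $g_{t-1}$,
and the claim follows by induction.

\emph{Satisfiable formulas.} If $\sigma$ satisfies $\varphi$, consider the target
\[
\T=\{\exists u.\exists(p\sigma)^n.\exists r.\top\sqsubseteq B\},
\]
of size $O(n^2)$ and with signature $\{u,r,s,p,B\}$. Every walk that reads
$p\sigma$ from $g_t$ ends at $g_{t-1}$, and $g_0$ has no successors. So the left-hand
side is false at $b$, and it holds only at $a$. For $\A\subseteq\A_\varphi$, the IQs
entailed by $(\T,\A)$ are therefore those true in $\A\cup\{B(a)\}$ if
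$\Aloop\subseteq\A$, and those true in $\A$ otherwise. Over an ABox with one
assertion, the CI never applies. All admissible membership queries can thus be
answered in polynomial time without knowing $\sigma$.

\emph{The reduction.} Run the assumed learner on $\{u,r,s,p,B\}$ and $\A_\varphi$,
answering membership queries as just described. Whenever it submits or outputs
a terminology $\Hc$, compute the assertions over $\ind(\A_\varphi)$ entailed by
$(\Hc,\A_\varphi)$. If they are exactly $\A_\varphi\cup\{B(a)\}$, accept. Otherwise
return an assertion from the symmetric difference as a counterexample. The
learner's guarantee for targets of size $O(n^2)$ and these counterexamples gives
a time bound polynomial in $n$. Reject if the learner exceeds this bound, breaks
the protocol, or halts before we accept.

If $\varphi$ is satisfiable, the simulation is a valid run for $\T$, so we accept.
Conversely, suppose that we accept with $\Hc$. For large $n$ we have $|\Hc|<2^n$. By
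Lemmas~\ref{lem:local} and~\ref{lem:reason}, there is a plain $D$ with
$\nodes{D}<2^n$ and $\Hc\models\exists u.D\sqsubseteq B$. Since $B(b)$ is not
entailed, $D$ is false at $g_n$ in $\A_\varphi$. By the claim, $\varphi$ is
satisfiable. Satisfiability is thus decidable in polynomial time.
\end{proof}

\end{document}
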